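# LARGE DEVIATIONS OF PROJECTED STOCHASTIC APPROXIMATION ALGORITHMS CHARACTERIZE EUCLIDEAN NORMS IN DIMENSION THREE AND HIGHER

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\Pi_G$ be the nearest point projection onto a convex body $G\subset R^d$ in a strictly convex norm, and let $\{\xi_n\}$ be i.i.d. standard Gaussian. We study the algorithm $X_{n+1}=\Pi_G(X_n+a_nb(X_n)+a_n\sigma(X_n)\xi_n/c_n)$ under standard regularity conditions on the gains. Dupuis proved a large deviations principle when the norm is Euclidean. We show that for $d\ge3$ his theorem extends to no other strictly convex norm. For each such norm we construct a body, defined by five smooth convex inequalities, and a constant drift, for which the interpolated paths neither satisfy a large deviations principle at the usual speed nor converge in distribution. Here $\sigma$ is any sufficiently large multiple of the identity, or any positive multiple if $c_n\to0$. The probability of remaining in a fixed neighborhood of the starting point for a fixed time tends to one along one subsequence and is exponentially small along another. For $d=2$, in contrast, the principle holds for every strictly convex norm, every convex body, and all Lipschitz coefficients.

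## 1. Introduction

This paper determines for which nearest point projections the large deviations theory of constrained stochastic approximation (SA) is valid in arbitrary convex sets. Dupuis [3] established this theory for Euclidean projection, with no smoothness required of the boundary. In section 6.4 of [3] he observes that, for nonsmooth boundaries, his method reaches oblique reflection only when some change of variables happens to make the reflection normal.

Projection in another norm, such as an $\ell^p$ norm, is a natural test of whether this limitation is real. The correction is oblique, but it is well defined for every convex set, and its direction depends continuously on the normal. If the norm is Euclidean, meaning that it comes from some inner product, then a linear map makes the correction normal. We show that in dimension three or more this is the only case in which the theorem survives.

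Later work has extended the theory in other directions. Ren, Xu and Zhang [10] treat equations with a maximal monotone operator. Dupuis and Ishii [4] give conditions under which the oblique Skorokhod map of a polyhedron is Lipschitz, so that the contraction principle applies. Kobylanski [8] allows Lipschitz oblique directions in domains without corners. We know of no earlier example in which a nearest point algorithm in a convex body, with constant coefficients and nondegenerate Gaussian noise, has no action functional at all.

Fix a strictly convex norm, let $\Pi_G$ be the associated projection, and consider

$$X_{n+1}=\Pi_G\big(X_n+a_nb(X_n)+a_n\sigma(X_n)\xi_n/c_n\big),\qquad n\ge N,\quad X_N=x. \tag{1.1}$$

The gains satisfy assumption (A) of section 2. Put $\rho_n=a_n/c_n^2$, and let $x^N(\cdot)$ be the piecewise linear interpolation with intervals $a_n$. By a large deviations principle we mean that for some functional $S\ge0$ and all Borel sets $\Gamma$ of continuous paths on $[0,T]$,

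$$-\inf_{\Gamma^\circ}S\le\varliminf_{N}\rho_N\log P\{x^N\in \Gamma\}\le\varlimsup_{N}\rho_N\log P\{x^N\in \Gamma\}\le-\inf_{\bar \Gamma}S. \tag{1.2}$$

Theorems 3.1 and 5.1 together give the following.

*The bounds (1.2) hold for every convex body, every starting point, and all Lipschitz $b,\sigma$ if and only if $d\le2$ or the norm is Euclidean. The same is true with (1.2) replaced by convergence in distribution of $x^N$.*

In the counterexample, the drift presses the process into an edge formed by faces 1 and 4, along which it moves forward. On short stretches accumulating at the starting point, face 1 is replaced by face 2, and along the edge formed by faces 2 and 4 the process moves backward. That edge is in turn shaved off by a much thinner face 3, on which the motion is again forward. A stretch therefore acts as a barrier only at noise levels which resolve face 2 but not face 3. Every non-Euclidean norm admits four such faces.

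Several ingredients have precedents. We use James's characterization of inner product spaces [6], and the planar norm that Karlovitz [7] used to study projections. Lemma 4.3 gives a homogeneous Lyapunov function in the spirit of Dupuis and Williams [5]. Lemma 4.4 is a test function version of the fact, due to Reiman and Williams [9], that a semimartingale reflected Brownian motion receives no push on edges. Dietze and Pankrashkin [2] used boundary features on separated scales to destroy a Robin eigenvalue limit in a nonconvex Lipschitz domain.

Section 2 contains the assumptions and two lemmas on projections. Section 3 proves the positive result. Section 4 constructs the convex set, section 5 proves that the large deviations principle fails in it, and section 6 comments on the scope of the example.

## 2. Assumptions, definitions and the projection

The $\xi_n$ are i.i.d. $N(0,I)$. Put $t_n=\sum_{i=N}^{n-1}a_i$ and $m_N(t)=\max\{n:t_n\le t\}$. We assume throughout:

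**(A)** $a_n>0$, $\sum a_n=\infty$, $0<c_n\le1$, $\rho_n\to0$, and $\rho_{m_N(t)}/\rho_N\to h(t)$ locally uniformly, where $h$ is continuous and positive.

This covers the usual Robbins–Monro ($c_n=1$) and Kiefer–Wolfowitz ($c_n\to0$) gains. Since $h(0)=1$ and $m_N(a_N)=N+1$, it implies $\rho_{N+1}/\rho_N\to1$. All statements and proofs also apply to constant gains $a_n=\rho_n=\varepsilon$, with $h=1$ and $\varepsilon\to0$ in place of $N\to\infty$.

We write $|\cdot|$ for the standard length, $\|\cdot\|$ for the given strictly convex norm, and $\|\cdot\|_*$ for its dual. The dual norm is $C^1$ away from the origin. Its gradient $\gamma(\nu)$ is the unique vector with $\|\gamma(\nu)\|=1$ and $\langle\nu,\gamma(\nu)\rangle=\|\nu\|_*$.

A convex body is a compact convex set with nonempty interior. For $x$ in a closed convex set $G$, let $\mathcal D(x)$ consist of $0$ and the positive multiples of $\gamma(\nu)$, where $\nu$ ranges over the outward normals at $x$. If $x\in G$ and $x'=\Pi_G(x+Y)$, then separating $G$ from a ball about $x+Y$ gives

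$$x'=x+Y-K,\qquad K\in\mathcal D(x'),\qquad \|K\|\le\|Y\|. \tag{2.1}$$

**Lemma 2.1.** *Let $d=2$, let $J$ be rotation by a right angle, and put $M(u)=\|Ju\|_*$. For nonzero $\nu,\nu',u$ the following hold.*

*(i) If $\det(\nu,\nu')\ge0$, then $\det(\gamma(\nu),\gamma(\nu'))\ge0$.*

*(ii) If $\langle\nu,u\rangle\ge0$, then $\langle\nabla M(u),\gamma(\nu)\rangle\ge0$. The same holds with both inequalities reversed.*

*(iii) If $\det(\nu,\nu')>0$, then $\gamma([\nu,\nu'])$ generates a convex cone. This cone is contained in the one spanned by $\gamma(\nu),\gamma(\nu')$ when those vectors are independent.*

**Proof.** Parallel vectors have parallel images. In general,

$$\det(\nu,\nu')\det(\gamma(\nu),\gamma(\nu'))=\|\nu\|_*\|\nu'\|_*-\langle\nu,\gamma(\nu')\rangle\langle\nu',\gamma(\nu)\rangle\ge0 .$$

This proves (i). Part (ii) follows, because $\gamma$ is odd, $\langle\nu,u\rangle=\det(\nu,Ju)$, and $\langle\nabla M(u),\gamma(\nu)\rangle=\det(\gamma(\nu),\gamma(Ju))$. For (iii), the image is a connected arc which, by (i), lies in both half planes $\det(\gamma(\nu),\cdot)\ge0$ and $\det(\cdot,\gamma(\nu'))\ge0$. Q.E.D.

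The next lemma takes the place of Itô's formula. Fix a constant vector $b$ and numbers $A,\kappa>0$. Given $\rho>0$ and $\rho'\in[\rho/4,4\rho]$, put

$$\mathcal LF=\langle\nabla F,b\rangle+\tfrac12\rho'\operatorname{tr}D^2F .$$

Call $F\in C^3(R^d)$ *admissible at* $x\in G$ if $|D^mF|\le A\rho^{1-m}$ on $R^d$ for $m=1,2,3$, if $\mathcal LF(x)\ge\kappa$, and if

$$\langle\nabla F(p),K\rangle\le-\kappa|K|\qquad\text{for all }p\in G\text{ with }|p-x|\le\rho\text{ and all }K\in\mathcal D(p).$$

**Lemma 2.2.** *There are $\delta,\theta\in(0,1)$, depending only on $A,\kappa,b$ and the norm, with the following property. If $G$ is closed and convex, $F$ is admissible at $x$, $0<a\le\delta\rho$, and $x'=\Pi_G(x+ab+\sqrt{a\rho'}\,\xi)$ with $\xi\sim N(0,I)$, then*

$$E\exp\big(-\theta[F(x')-F(x)]/\rho\big)\le\exp(-\theta\kappa a/2\rho).$$

*In particular, $EF(x')\ge F(x)$.*

**Proof.** Let $Y=ab+\sqrt{a\rho'}\xi$ and $t=(a/\rho)^{1/2}$, so that $|Y|/\rho\le Ct(1+|\xi|)$. If $|Y|/\rho$ is below a small constant, then (2.1) gives $|x'-x|\le\rho$ and

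$$F(x+Y)=F(x'+K)\le F(x')-\kappa|K|+A|K|^2/2\rho\le F(x').$$

Otherwise $F(x+Y)-F(x')\le C|Y|\le C'|Y|^3/\rho^2$.

Put $Z=[F(x')-F(x)]/\rho$. A second order Taylor expansion of $F(x+Y)$ now gives $EZ\ge\kappa t^2-Ct^3$. Also $|Z|\le Ct(1+|\xi|)$. Hence

$$Ee^{-\theta Z}\le1-\theta EZ+\theta^2E\big[Z^2e^{|Z|}\big]\le1-\theta t^2(\kappa-Ct-C\theta).$$

Take $\delta$ and $\theta$ small. The last assertion follows from Jensen's inequality. Q.E.D.

## 3. Large deviations in the plane

For $v\in L^2$, consider absolutely continuous paths in $G$ with $\phi(0)=x$ and

$$\dot\phi=b(\phi)+\sigma(\phi)v-k,\qquad k(t)\in\mathcal D(\phi(t))\ \text{ a.e.} \tag{3.1}$$

**Theorem 3.1.** *Assume (A), and suppose that $d=2$ or the norm is Euclidean. Let $G$ be a convex body and let $b,\sigma$ be Lipschitz. Then (3.1) has a unique solution $\phi^v$, and (1.2) holds with*

$$S(\phi)=\inf\Big\{\int_0^T\frac{|v(t)|^2}{2h(t)}\,dt:\ \phi^v=\phi\Big\}.$$

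*The level sets of $S$ are compact, and $x^N\to\phi^0$ in probability.*

**Comment.** The Euclidean case, which includes $d=1$, is due to Dupuis [3] under a structural condition on $\sigma$. We include it because the proof is the same.

**Proof.** We work on a slightly longer interval, to accommodate the last step. Take $M$ from Lemma 2.1 in the plane, and $M=\|\cdot\|$ in the Euclidean case. Then

$$\langle\nabla M(p-p'),K\rangle\ge0\qquad\text{for distinct }p,p'\in G\text{ and }K\in\mathcal D(p). \tag{3.2}$$

Two solutions of (3.1) thus satisfy $\frac d{dt}M(\phi-\phi')\le C(1+|v|)M(\phi-\phi')$ a.e., which gives uniqueness.

Let $v^N\to v$ weakly in $L^2$. Let $\psi_n$, $n\ge N$, be vectors depending on $N$, with $\psi_N=0$ and $\max_n|\psi_n|\to0$. We claim that the interpolations of

$$x_{n+1}=\Pi_G\Big(x_n+\int_{t_n}^{t_{n+1}}\big(b(x_n)+\sigma(x_n)v^N\big)dt+\psi_{n+1}-\psi_n\Big),\qquad x_N=x, \tag{3.3}$$

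converge uniformly to a solution of (3.1). Let $K_n$ be the corrections in (3.3), and put $g_n=\int_{t_n}^{t_{n+1}}(1+|v^N|)dt$.

First let $x_n',K_n'$ correspond to $\psi=0$. By (2.1), $|x'_{n+1}-x'_n|+|K'_n|\le Cg_n$. The paths are therefore equicontinuous, and the step functions $K'_n/a_n$ are bounded in $L^2$. Any limit point $(\phi,k)$, uniform in the first component and weak in the second, satisfies the equation in (3.1).

Each $\mathcal D(p)$ is an intersection of closed convex cones, every one of which contains $\mathcal D(p')$ for all $p'$ near $p$. In the plane this follows by applying Lemma 2.1(iii) to slight enlargements of the arc of normals, which is shorter than a half circle. In the Euclidean case $\mathcal D(p)$ is a fixed linear image of the normal cone. Mazur's lemma now gives $k\in\mathcal D(\phi)$ a.e. By uniqueness, the claim holds when $\psi=0$.

For general $\psi$, let $G$ contain the standard ball of radius $r$ about $x_*$, and put $\mu=\max|\psi_n|/r$. For large $N$ the points $(1-\mu)x_n'+\mu x_*+\psi_n$ lie in $G$. Set

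$$e_n=x_n-(1-\mu)x_n'-\mu x_*-\psi_n .$$

Then $e_n=x_n-x_n'+O(\mu)$, and

$$e_{n+1}-e_n=-K_n+(1-\mu)K_n'+O\big((|e_n|+\mu)g_n\big).$$

Suppose $M(e_{n+1})>\sqrt\mu$. By (3.2), $\langle\nabla M(e_{n+1}),K_n\rangle\ge0$. By (3.2) and the uniform continuity of $\nabla M$ on the sphere, $\langle\nabla M(e_{n+1}),K'_n\rangle\le o(1)g_n$, uniformly in $n$. Convexity of $M$ therefore gives, in all cases,

$$M(e_{n+1})\vee\sqrt\mu\le(1+Cg_n)\big(M(e_n)\vee\sqrt\mu\big)+o(1)g_n .$$

Gronwall's inequality proves the claim. Since the sequence $v^N$ was arbitrary, a diagonal argument shows that $v\mapsto\phi^v$ is continuous on each ball of $L^2$ with the weak topology.

Finally, write $\sqrt{a_n}\xi_n=W(t_{n+1})-W(t_n)$ for a Wiener process $W$. By [1, Theorem 4.4], the stated principle, with compact level sets, follows from two conditions:

* The map $u\mapsto\phi^{\sqrt hu}$ takes closed balls of $L^2$ to compact sets.
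* If adapted controls $u^N$ with values in such a ball converge in distribution to $u$ in the weak topology, then the paths driven by $W+\rho_N^{-1/2}\int u^N$ converge in distribution to $\phi^{\sqrt hu}$.

The first has just been proved. For the second, the controlled algorithm is (3.3) with $v^N=(\rho_{m_N(t)}/\rho_N)^{1/2}u^N$ and a martingale $\psi$ satisfying $E\max|\psi_n|^2\le C\rho_N$. Apply the claim and Skorokhod's representation theorem. The choice $u^N=0$ gives the last assertion. Q.E.D.

## 4. Construction of the convex set

In sections 4 and 5, $d\ge3$ and the norm is not Euclidean. For a linear surjection $P:R^d\to R^2$, let $L(y)$ be the point of least norm in $P^{-1}(y)$. The map $L$ is continuous, and $L(ty)=tL(y)$ for all real $t$.

**Lemma 4.1.** *There are a linear surjection $Q=(P,z):R^d\to R^2\times R$ and numbers $l_1<l_2<l_3<l_4$ such that the vectors $p_i=(1,l_i)$ and $\gamma_i=L(p_i)$ satisfy*

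$$z(\gamma_1)=z(\gamma_3)=z(\gamma_4)=0,\qquad z(\gamma_2)=1. \tag{4.1}$$

**Proof.** Write $x\perp e$ if $\|x+te\|\ge\|x\|$ for all real $t$. James [6] proved that a norm in dimension at least three is Euclidean if $x_1\perp e$ and $x_2\perp e$ always imply $x_1+x_2\perp e$. Choose $x_1,x_2,e$ for which the implication fails.

By the Hahn–Banach theorem, each $x_i$ has a norming functional that vanishes at $e$. These two functionals are independent, since otherwise strict convexity would make $x_1,x_2$ parallel. Take them as the rows of $P$. Then $Pe=0$ and $x_i=L(Px_i)$. If $L$ were linear, $x_1+x_2$ would have least norm in its fiber, so that $x_1+x_2\perp e$. Hence $g=z_0\circ L$ is nonlinear for some linear functional $z_0$.

The function $\varphi(l)=g(1,l)-lg(0,1)$ is nonconstant, and it is $o(|l|)$ as $l\to\pm\infty$. Choose $l<l'$ with $\varphi(l)\ne\varphi(l')$. Subtract from $\varphi$ the affine function which passes through the midpoint of the corresponding chord and has half its slope. The difference alternates in sign at $-\infty,l,l',+\infty$, so it has zeros $l_1<l<l_3<l'<l_4$.

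Put $l_2=l$. Subtracting a linear function of $Px$ from $z_0$ and multiplying by a constant gives (4.1). Since $z\circ L$ is nonlinear, $z$ is not a linear function of $Px$, and so $Q$ is onto. Q.E.D.

We use the coordinates $y=Px$ and $z=z(x)$, and write $\pi(y)$ for the first component of $y$.

The quotient norm $\|L(y)\|$ on $R^2$ is strictly convex. Its dual is $\|P^T\nu\|_*$, with gradient $\bar\gamma(\nu)=P\gamma(P^T\nu)$, and $L(\bar\gamma(\nu))=\gamma(P^T\nu)$. Choose $\nu_i$ so that $\bar\gamma(\nu_i)$ is a positive multiple of $p_i$. Lemma 2.1(i) gives $\det(\nu_i,\nu_j)>0$ for $i<j$. After positive rescaling,

$$\nu_2=\mu\nu_1+(1-\mu)\nu_4,\qquad\nu_3=\alpha\nu_2+(1-\alpha)\nu_4,\qquad\mu,\alpha\in(0,1).$$

Let $\omega\in R^2$ satisfy $\langle\nu_i,\omega\rangle=1$ for all $i$.

*The drift.* Let $\ell$ be the linear function on $R^2$ with $\ell(p_2)=1$ and $\ell(p_4)=0$. Put $\beta=\ell(p_3)/2\in(0,1/2)$, and choose $b\in R^d$ with

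$$Pb=p_3,\qquad z(b)=\beta. \tag{4.2}$$

*The set.* Take smooth $\chi,\zeta:R\to[0,1]$ as follows: $\chi$ is supported in $[1,5]$ and equals one on $[2,4]$, while $\zeta$ is supported in $[1/2,6]$ and equals one on $[1,5]$. Starting from a small $z_1>0$, define

$$z_{k+1}=\lambda_k=e^{-1/z_k},\qquad q(z)=\sum_k\lambda_k\chi(z/z_k),\qquad w(z)=\sum_k\lambda_k^4\zeta(z/z_k).$$

For small $z_1$, the intervals $[z_k/2,6z_k]$ are disjoint subsets of $(0,1)$. The functions $q,w$ are $C^\infty$ and flat at zero, and $|q''|+|w''|\le1/3$. Put

$$f_i(x)=\langle\nu_i,y\rangle+\sqrt{1+z^2}-1+q_i(z),\qquad q_1=q_4=0,\quad q_2=q,\quad q_3=\alpha q+w .$$

The $f_i$ are convex, because $(\sqrt{1+z^2})''>1/3$ on $[0,1]$. They satisfy

$$f_2=\mu f_1+(1-\mu)f_4+q,\qquad f_3=\alpha f_2+(1-\alpha)f_4+w. \tag{4.3}$$

Let $H=\{x:f_i(x)\le0\text{ for all }i\}$ and $I(x)=\{i:f_i(x)=0\}$. Then $H$ has nonempty interior and $0\in\partial H$. The body $G$ will be the intersection of $H$ with a large ball. Until the end of section 5, projections and the cones $\mathcal D(x)$ refer to $H$.

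For $i<j$ define $u_{ij}(x)\in R^2$ by $\langle\nu_i,u_{ij}\rangle=f_i$ and $\langle\nu_j,u_{ij}\rangle=f_j$. This is the displacement from the edge $f_i=f_j=0$. Its derivatives of each positive order are bounded, and $Du_{ij}=P+O(|z|)$. We abbreviate $u=u_{24}$.

**Lemma 4.2.** *For $x\in H$ the following hold.*

*(a) $\langle\nu_1,u\rangle=f_1+q/\mu$, $\ \langle\nu_2,u\rangle=f_2$, $\ \langle\nu_3,u\rangle=f_3-w$, and $\langle\nu_4,u\rangle=f_4$.*

*(b) If $1\in I(x)$, then $|u|\ge q/C$. If $2\in I(x)$, then $|u|\le Cq$. If $3\in I(x)$, then $|u|\le Cw$.*

*(c) For small $|z|$, every nonzero $K\in\mathcal D(x)$ has $\pi(PK)>0$. Call $K$ normalized if $\pi(PK)=1$. Normalized vectors are bounded and, uniformly as $z\to0$,*

$$\operatorname{dist}\big(PK,\operatorname{conv}\{p_i:i\in I(x)\}\big)\to0,\qquad K\to\gamma_i\ \text{ if }I(x)=\{i\}.$$

**Proof.** Parts (a) and (b) follow from (4.3), the inequalities $f_i\le0$, and the fact that $|u|$ is comparable to $|f_2|+|f_4|$.

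Every normal at $x$ is a positive multiple of a convex combination of the vectors $\nabla f_i=P^T\nu_i+O(|z|)$, $i\in I(x)$. Part (c) follows from the uniform continuity of $\gamma$ near the segment $P^T[\nu_1,\nu_4]$, together with Lemma 2.1(iii) applied to $\bar\gamma$. Q.E.D.

We need two functions on the plane. The first will confine the process and compensate for face 2.

**Lemma 4.3.** *There is a function $U$, positively homogeneous of degree one and smooth and positive on $R^2\setminus\{0\}$, such that for $u\ne0$ with $\langle\nu_3,u\rangle\le0$:*

*(i) $\langle\nabla U(u),p_i\rangle\ge2$ if $i\ne3$ and $\langle\nu_i,u\rangle\ge0$;*

*(ii) $\langle\nabla U(u),p_3\rangle\le0$, with equality if $\langle\nu_3,u\rangle=0$;*

*(iii) $\langle\nabla U(u),p_3\rangle\le-2$ if $\langle\nu_2,u\rangle\le0$ and $\langle\nu_4,u\rangle\le0$.*

**Proof.** Let $u$ lie on the unit half circle $\langle\nu_3,u\rangle\le0$, and put $I_u=\{i\neq3:\langle\nu_i,u\rangle\ge0\}$. Apply Lemma 2.1(ii) to the quotient norm. The vector $g=\nabla M(u)$ satisfies

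$$\langle g,u\rangle>0,\qquad\langle g,p_3\rangle\le0,\qquad\langle g,p_i\rangle\ge0\quad(i\in I_u).$$

At an endpoint of the half circle $\langle g,p_3\rangle=0$. The last inequalities are then strict, because no other $p_i$ is parallel to $p_3$.

At an interior point $\langle\nu_3,u\rangle<0$, so $I_u$ lies entirely on one side of the index 3. Some linear function is therefore negative at $p_3$ and positive at every $p_i$ with $i\in I_u$. Adding a small multiple of it to $g$ makes all the inequalities strict.

The vector chosen at $u$ also works at nearby points $u'$, since $I_{u'}\subset I_u$. Take the neighborhoods of interior points to miss the endpoints. Take those of the endpoints to miss the closed arc in (iii), which contains neither endpoint. A partition of unity gives a smooth field $g(u)$ with $\langle g,u\rangle>0$ and with the signs required in (i)–(iii).

In polar coordinates, with $e=(\cos\vartheta,\sin\vartheta)$, put

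$$U(re)=r\exp\int^{\vartheta}\frac{\langle g(e),Je\rangle}{\langle g(e),e\rangle}\,d\vartheta .$$

Its gradient is a positive multiple of $g$. Extend $U$ to the other half plane. By compactness, a large multiple of $U$ satisfies (i)–(iii). Q.E.D.

Projection onto an edge uses all the intermediate normals, about which (4.1) says nothing. The second function removes their effect at an arbitrarily small cost in drift.

**Lemma 4.4.** *Given $\varepsilon_1\in(0,1)$ and $\Lambda\ge1$, there are $r_0\in(0,1)$ and smooth functions $\Psi:R^2\to R$, $\Xi:R^2\to[0,1]$ with the following properties. The first three derivatives of $\Psi$ are bounded, $0\le\Psi(0)\le1$, and $\Xi=1$ on $\{|u|\le r_0\}$. For every symmetric matrix $\Sigma$ with eigenvalues in $[\Lambda^{-1},\Lambda]$,*

$$|\nabla\Psi+\Xi\nabla\pi|\le\varepsilon_1,\qquad\operatorname{tr}(\Sigma D^2\Psi)\ge\Xi .$$

**Proof.** Let $\Xi(u)=\Xi_0(\log|u|/\log r_0)$, where the smooth function $\Xi_0$ increases from zero on $(-\infty,1/2]$ to one on $[1,\infty)$. Then

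$$|u||\nabla\Xi|+|u|^2|D^2\Xi|\le C/|\log r_0| .$$

Put $R(u)=(|u|^2+r_0^2)^{1/2}$ and $\Psi=\varepsilon_1R/2-\Xi\pi$. The gradient estimate holds for small $r_0$.

The matrix $D^2R$ is nonnegative, with trace at least $1/R$. The matrix $D^2(\Xi\pi)$ vanishes for $|u|<r_0$, and so has norm at most $C/(R|\log r_0|)$ everywhere. For small $r_0$ we obtain $\operatorname{tr}(\Sigma D^2\Psi)\ge\varepsilon_1/(4\Lambda R)>0$. On the support of $\Xi$ we have $R\le\sqrt{2r_0}$, so this bound exceeds one there if $r_0$ is small. Q.E.D.

## 5. Failure of the large deviations principle

**Theorem 5.1.** *Let $d\ge3$, and let the norm be strictly convex and not Euclidean. Take $H,Q,b$ from section 4. There are $R_0,s_0<\infty$ such that the following holds for $G=H\cap\{|x|\le R_0\}$ and starting point $0$. Assume (A), and let $\sigma=sI$, where either $s\ge s_0$, or $s>0$ and $c_n\to0$. Then for every sufficiently small $T>0$ there are $r,c>0$ and sequences $N_k,N_k'\to\infty$ with*

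$$P\Big\{\sup_{t\le T}|Qx^{N_k}(t)|\le r/2\Big\}\to1,\qquad P\Big\{\sup_{t\le T}|Qx^{N'_k}(t)|<r\Big\}\le\exp(-c/\rho_{N_k'}). \tag{5.1}$$

*Consequently, for every $T>0$, the paths $x^N$ on $[0,T]$ do not converge in distribution, and they satisfy (1.2) for no functional $S$.*

We first construct admissible functions at the two noise levels $\rho=\lambda_k^5$ and $\rho=\lambda_k^3$. For $0<\rho\le1$ put

$$\Psi_{ij}(x)=\rho\,\Psi(u_{ij}(x)/\rho).$$

Choose $\Lambda$ so that the eigenvalues of $\Sigma=(\rho'/2\rho)Du_{ij}Du_{ij}^T$ lie in $[\Lambda^{-1},\Lambda]$ for all small $|z|$ and all $\rho'\in[\rho/4,4\rho]$. Since $\pi(Pb)=1$, the chain rule and Lemma 4.4 give, for normalized $K$,

$$\mathcal L\Psi_{ij}\ge-C(\varepsilon_1+|z|+\rho),\qquad\langle\nabla\Psi_{ij},K\rangle\le-\Xi(u_{ij}/\rho)+C(\varepsilon_1+|z|). \tag{5.2}$$

Here $C$ does not depend on $\varepsilon_1$. Moreover $|\Psi_{ij}|\le2(|u_{ij}|+\rho)$, and $|D^m\Psi_{ij}|\le C(\varepsilon_1)\rho^{1-m}$ for $m=1,2,3$.

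Put $\eta=\beta/2$. Constants will be chosen in this order: a large $B$, then $\varepsilon_1$ (which fixes $\Psi$ and $r_0$), then a small $r_1$. Finally $k$ is taken large. We write "err" for terms that these choices make smaller than $\eta/2$ on $\{|z|\le2r_1\}$. By Lemma 4.2(c), to obtain the drift and boundary conditions of admissibility with a fixed $\kappa>0$, it suffices to check

$$\mathcal LF\ge\eta-\text{err},\qquad\langle\nabla F,K\rangle\le-\eta+\text{err}\quad\text{for normalized }K. \tag{5.3}$$

In the next two lemmas, $A$ and $\kappa$ are independent of $k$ and $\rho'$.

**Lemma 5.1.** *Let $\rho=\lambda_k^5$ with $k$ large. There is a function $F$ of $Qx$ which is admissible at every $x\in H$ with $|z|\le r_1$.*

**Proof.** Put $\hat u=u+w(z)\omega$. By Lemma 4.2(a),

$$\langle\nu_3,\hat u\rangle=f_3,\qquad\langle\nu_i,\hat u\rangle\ge f_i+w\quad(i\ne3). \tag{5.4}$$

If $2\in I(x)$ and $z\in[z_j,5z_j]$, then (5.4) and Lemma 4.2(b) give

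$$\lambda_j^4/C_1\le U(\hat u)\le C_1\lambda_j \tag{5.5}$$

for a fixed $C_1$. Choose smooth $\varphi_j$ with $0\le\varphi_j'\le1$ and with $\varphi_j'=1$ on the interval in (5.5). Let it vanish below $\lambda_j^4/2C_1$, be constant above $2C_1\lambda_j$, and satisfy $|\varphi_j^{(m)}|\le C\lambda_j^{4(1-m)}$ for $m=1,2,3$. Define

$$V=\sum_{j\le k}\zeta(z/z_j)\,\varphi_j(U(\hat u)),\qquad F=z-\eta\pi(y)-V+B\sum_{i<j}\Psi_{ij}.$$

The terms of $V$ have disjoint supports, so $|D^mV|\le C\lambda_k^{4(1-m)}$ for $m=1,2,3$. Thus $F$ has the required derivative bounds, and $\rho|D^2V|\le C\lambda_k$. Differentiating the factor $\zeta(z/z_j)$ contributes $O(\lambda_j/z_j)$ to the gradient, and on $\{|z|\le2r_1\}$ only indices with $z_j\le4r_1$ occur. Hence

$$\nabla V=g(x)P^T\nabla U(\hat u)+o(1)\quad\text{as }r_1\to0,$$

uniformly in $k$. Here $g=\sum_{j\le k}\zeta(z/z_j)\varphi_j'(U(\hat u))$ takes values in $[0,1]$ and vanishes near $\hat u=0$.

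By (4.2), (5.2), (5.4) and Lemma 4.3(ii),

$$\mathcal LF\ge\beta-\eta-\text{err}=\eta-\text{err}.$$

Now let $x\in\partial H$ with $|z|\le2r_1$, and let $K\in\mathcal D(x)$ be normalized. If $|u_{ij}|\le r_0\rho$ for some pair, then (5.2) gives $\langle\nabla F,K\rangle\le C-B+\text{err}$. Since $C$ is independent of $B$, $\varepsilon_1$ and $k$, this suffices for large $B$.

Otherwise $I(x)$ is a single index $i$, and

$$\langle\nabla F,K\rangle\le z(\gamma_i)-\eta-g(x)\langle\nabla U(\hat u),p_i\rangle+\text{err}.$$

For $i=1,3,4$ this is at most $-\eta+\text{err}$, by (4.1), (5.4) and Lemma 4.3(i),(ii).

For $i=2$, Lemma 4.2(b) gives $q(z)\ge r_0\lambda_k^5/C>\lambda_{k+1}$. So $z\in[z_j,5z_j]$ for some $j\le k$, and $g(x)=1$ by (5.5). The right side is then at most $1-\eta-2+\text{err}$. This proves (5.3). Q.E.D.

For the other noise level, put $R_k=c_*\lambda_k$. By Lemma 4.2(b), the constant $c_*>0$ can be fixed so that $1\notin I(x)$ whenever $q(z)=\lambda_k$ and $U(u)<3R_k$. Define

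$$O_k=\{x\in H:\ |z|<3z_k,\ U(u)<2R_k\}.$$

Note that $0\in O_k$, and that $|Qx|\le Cz_k$ on $O_k$.

**Lemma 5.2.** *Let $\rho=\lambda_k^3$ with $k$ large. There are functions $F_0,F_1,F_2$, positive at the origin and satisfying the derivative bounds of admissibility, such that:*

*(i) each $F_i$ is admissible at every $x\in O_k$ where $F_i(x)<0$;*

*(ii) $\min_iF_i\le-R_k$ on $H\setminus O_k$.*

**Proof.** Let $\varphi$ be smooth and nondecreasing, zero near zero, and equal to $t$ for $t\ge1/2$. Put

$$F_0=R_k-R_k\varphi(U(u)/R_k),$$

$$F_1=\tfrac52z_k+z-\eta\pi(u)+B\Psi_{24},$$

$$F_2=\tfrac52z_k-z+\ell(u)-\eta\pi(u)+B\Psi_{24}.$$

These are positive at the origin. The derivative bounds hold since $\rho\le R_k$. Where $U(u)<3R_k$, we have

$$F_1=\tfrac52z_k+z+O(\lambda_k),\qquad F_2=\tfrac52z_k-z+O(\lambda_k).$$

As $\lambda_k=o(z_k)$, this proves (ii).

For (i), observe that points of $H$ within $\rho$ of $O_k$ satisfy $|z|<4z_k$, $U(u)<3R_k$ and $w\le\lambda_k^4$. At such points Lemma 4.2(b) gives

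$$3\in I(x)\ \Longrightarrow\ |u|\le C\lambda_k^4<r_0\rho. \tag{5.6}$$

*The function $F_0$.* Within $\rho$ of a point of $O_k$ where $F_0<0$, we have $U(u)>R_k/2$, so $F_0=R_k-U(u)$. The second order part of $\mathcal LF_0$ is $O(\rho/R_k)$. Lemmas 4.2(a) and 4.3(iii) therefore give $\mathcal LF_0\ge2-\text{err}$.

By (5.6), face 3 is inactive. Every active index has $\langle\nu_i,u\rangle\ge0$, by Lemma 4.2(a). Lemmas 4.2(c) and 4.3(i) give $\langle\nabla F_0,K\rangle\le-2+\text{err}$.

*The functions $F_1,F_2$.* We have $z(b)=\beta$ and $-z(b)+\ell(Pb)=\beta$. Both functions thus satisfy the first inequality of (5.3), by (5.2). Where $|u|\le r_0\rho$, both satisfy the second if $B$ is large. It remains to consider boundary points with $|u|>r_0\rho$.

Within $\rho$ of a point of $O_k$ where $F_1<0$, we have $z<0$, so $q=w=0$. By Lemma 4.2(a),(b), $I(x)$ is $\{1\}$ or $\{4\}$. Since $z(\gamma_1)=z(\gamma_4)=0$, (5.3) follows.

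Within $\rho$ of a point of $O_k$ where $F_2<0$, we have $2z_k<z<4z_k$, so $q=\lambda_k$. Face 1 is inactive by the choice of $c_*$, and face 3 is inactive by (5.6). Since $u\ne0$, $I(x)$ is $\{2\}$ or $\{4\}$. For these indices $-z(\gamma_i)+\ell(p_i)=0$, and (5.3) follows. Q.E.D.

**Proof of Theorem 5.1.** Take $\delta,\theta$ from Lemma 2.2 and put $s_0=2/\sqrt\delta$. Let $T\le1$ be so small that $1/2<h<2$ on $[0,T]$. Because $\rho_N\to0$ and $\rho_{N+1}/\rho_N\to1$, there are $N_k,N_k'$ with

$$s^2\rho_{N_k}/\lambda_k^3\to1,\qquad s^2\rho_{N_k'}/\lambda_k^5\to1 .$$

Let $(N,\rho)$ be $(N_k,\lambda_k^3)$ or $(N_k',\lambda_k^5)$, and write $m=m_N(T)$. For large $k$ and $N\le n\le m$, the step of (1.1) has the form in Lemma 2.2, with

$$\rho'=s^2\rho_n\in[\rho/4,4\rho],\qquad a_n\le4c_n^2\rho/s^2\le\delta\rho .$$

We first run the algorithm in $H$.

*Escape at level $\rho=\lambda_k^5$.* Take $F$ from Lemma 5.1, and let $r\le r_1$. By Lemma 2.2,

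$$\exp\big(-\theta[F(X_n)-F(0)-\kappa t_n/2]/\rho\big),$$

stopped when $|QX_n|\ge r$, is a supermartingale. We have $|F(x)-F(0)|\le C|Qx|$, with $C$ independent of $k$. Fix $r$ so that $Cr\le\kappa T/8$. Since $t_m\ge T/2$,

$$P\{|QX_n|<r\text{ for all }n\le m\}\le\exp(-\theta\kappa T/8\rho). \tag{5.7}$$

*Trapping at level $\rho=\lambda_k^3$.* Put $\Theta=\sum_{i=0}^2(F_i^-)^2$, where $F^-=\max(-F,0)$. For all $x,x'$,

$$\Theta(x')-\Theta(x)\le\sum_i\Big(-2F_i^-(x)[F_i(x')-F_i(x)]+[F_i(x')-F_i(x)]^2\Big).$$

Take $x=X_n\in O_k$ and $x'=X_{n+1}$. By Lemmas 5.2(i) and 2.2, the linear terms have nonpositive conditional mean. By (2.1), the quadratic terms have conditional mean at most $Ca_n\rho$. Now $\Theta(0)=0$, and $\Theta\ge R_k^2$ on $H\setminus O_k$. Stopping at the exit from $O_k$ gives

$$P\{X_n\notin O_k\text{ for some }n\le m+1\}\le C\rho/R_k^2=O(\lambda_k). \tag{5.8}$$

*Passage to a bounded set.* Let $S_n$ be the sum of the unprojected increments. Let $n^*$ be the first $n$ with $|QX_n|\ge r$, or $m+1$ if that is smaller. For $n<n^*$, Lemma 4.2(c) bounds the corrections by

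$$\sum_{i<n}|K_i|\le C\sum_{i<n}\pi(PK_i)=C\pi\big(P(S_n-X_n)\big)\le C(|S_n|+1).$$

Using (2.1) for the last step, we get $\max_{n\le n^*}|X_n|\le C(1+\max_{n\le m+1}|S_n|)$.

The Gaussian maximal inequality gives $\max_{n\le m+1}|S_n|\le2|b|+1$ outside an event of probability at most $Ce^{-1/(C\rho)}$. For a fixed large $R_0$, therefore, the algorithms in $H$ and in $G$ agree through step $n^*$ outside that event. Since $|Qx|\le Cz_k$ on $O_k$, (5.1) follows from (5.7) and (5.8), after discarding finitely many $k$.

*Consequences.* The first event in (5.1) is given by a closed set of paths $\Gamma_1$, and the second by an open set $\Gamma_2\supset\Gamma_1$. A limit in distribution would give mass one to $\Gamma_1$ and mass zero to $\Gamma_2$, which is impossible. Similarly, the upper bound in (1.2) would force $\inf_{\Gamma_1}S=0$, while the lower bound would force $\inf_{\Gamma_2}S\ge c$. The same sets serve on any longer time interval, and $T$ was arbitrarily small. Q.E.D.

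## 6. Extensions and comments

**6.1 Examples.** Theorem 5.1 applies to projection in $\ell^p$ for every $p\in(1,\infty)\setminus\{2\}$ and every $d\ge3$. The large deviations theorem for SA in convex bodies is therefore destroyed by arbitrarily small perturbations of the norm. For a given norm, the same body and drift serve for all gain sequences satisfying (A), and for constant gains.

**6.2 Escape probabilities.** One purpose of the estimates in [3] is to evaluate the probability of leaving a neighborhood before a given time. For $D=\{x\in G:|Qx|<r\}$, (5.1) shows that the probability of leaving $D$ by time $T$ has lower limit zero and upper limit one. No change in the formula for the action functional can repair this.

**6.3 Scope.** In the Robbins–Monro and constant gain cases the example requires $s\ge s_0$. After a rescaling of time, this amounts to $\sigma=I$ and a small constant drift. We do not know whether that restriction is necessary. The body has infinitely many small facets accumulating at one point, so the example does not decide what happens in polytopes. Finally, our results concern the algorithms, which are always well defined. We have not addressed existence or uniqueness of the corresponding obliquely reflected diffusion in $G$.
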